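\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Learning Joint Alignments with an Adversarial Oracle\\ over Any Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint alignment, $n$ items are to be labeled by elements of a group
$\Gamma$, using an oracle that reports, possibly wrongly, how the labels of
two items differ. We study this problem with no noise model and no restriction
on the group. The answers are fixed in advance but otherwise arbitrary, and a
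labeling is scored by the fraction of answers that it matches exactly. Suppose
that the best score is at most $\nu\le1$, let $0<\eps\le\nu$, and put
$\tau=\nu\ln(2/\nu)/\eps^2$. With probability $2/3$, a labeling within $\eps$
of the best can be found with $O(n\tau)+\widetilde O(\tau^2)$ non-adaptive
queries and $\widetilde O(n\tau)+2^{\widetilde O(\tau)}$ operations. The best
score can be estimated within $\eps$ from $\widetilde O(\tau)$ random items,
and hence from $\widetilde O(\tau^2)$ queries. None of these bounds depends on
$\Gamma$, which may be infinite and non-abelian.

For $\eps\le\nu/48$ and large $n$, even adaptive algorithms need
$\Omega(n\tau)$ and $\Omega(\tau^2)$ queries for the two tasks, already for
independent noise on a cyclic group of order about $2/\nu$. We also determine
the cost of learning a single difference in $\Z_k$, with constant confidence,
when each answer is independently correct with probability $1/k+\delta$ and is
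otherwise a uniform wrong value. For all $k\ge2$ and $\delta\le1/(2k)$, and
large $n$, it is $\Theta(\log^2k/(k^2\delta^4))$ queries, with or without
adaptivity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Joint alignment asks for labels of $n$ items, such as the orientations of $n$
images of one object, from unreliable comparisons of pairs. Let $V=[n]$ and let
$\Gamma$ be a group. An \emph{oracle} is a function
$f:V\times V\to\Gamma\cup\{\bot\}$ with $f(v,u)=f(u,v)^{-1}$ and $f(u,u)=\bot$.
The symbol $\bot$ means ``no answer''. Any product or inverse involving $\bot$
is $\bot$, and any equation between labels involving $\bot$ is false. A
labeling $g:V\to\Gamma$ \emph{satisfies} $(u,v)$ if $g(u)=f(u,v)g(v)$. For
independent uniform $u,v\in V$, we write
\begin{equation}
\label{eq:val}
\val(g)=\Pr_{u,v}\big[g(u)=f(u,v)g(v)\big],\qquad \OPT=\max_g\val(g).
\end{equation}

Larsen, Mitzenmacher and Tsourakakis \cite{LMT}, following Chen and Cand\`es
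\cite{CC}, consider the case where $\Gamma=\Z_k$, there is a hidden labeling
$g$, and independently for each unordered pair
\begin{equation}
\label{eq:iid}
\Pr\big[f(u,v)=g(u)-g(v)+a\big]=
\begin{cases}
\frac1k+\delta & \text{if } a=0,\\[2pt]
\frac1k-\frac{\delta}{k-1} & \text{if } a\neq0.
\end{cases}
\end{equation}
In applications, however, the oracle is a matching heuristic. Its errors need
not be independent or uniform, and the group can be enormous, as it is when the
labels are permutations. We ask what can be done when $f$ and $\Gamma$ are
both arbitrary. There is then no hidden labeling to recover, and the goal is to
come close to $\OPT$.

\spara{Related Work.}
In model \eqref{eq:iid}, the algorithm of \cite{LMT} labels a small seed set
and lets it vote on every other item. For $k\le n^{o(1)}$ and $\delta$ not too
small, it recovers $g$ up to a shift with $O(n\log n/(k\delta^2))$ queries if
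$\delta\le1/(2k)$, and with $O(n\log n/\delta)$ queries if
$1/(2k)\le\delta\le1/4$. That paper proves these bounds optimal for
non-adaptive algorithms and asks whether adaptivity helps. Its basic step
learns one difference $g(u)-g(v)$, at a cost of $O(\log n/(k\delta^4))$ queries
when $\delta\le1/(2k)$. For fixed $k$ and a fully observed complete graph,
Perry, Wein, Bandeira and Moitra \cite{PWBM} locate, up to a constant factor,
the threshold for telling \eqref{eq:iid} from pure noise.

For arbitrary $f$, problem \eqref{eq:val} is a dense constraint satisfaction
problem that contains Max-Cut. For a fixed alphabet such problems have additive
approximation schemes \cite{AKK,GGR,MS}, and $\Theta(n/\eps^2)$ queries are
necessary and sufficient \cite{Yar}. Their optimum can be estimated from a
random sample of the variables \cite{GGR,AVKK}. For Max-Cut, Bender and
Krauthgamer \cite{BK} recently obtained the optimal sample size
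$O(\eps^{-2})$. He \cite{He} proved a tight quartic bound on non-adaptive
queries and an $\Omega(\eps^{-3})$ bound on adaptive ones.

The general sampling theorems \cite{BHHS,BCCFM} need samples that grow with the
alphabet, and so say nothing when $\Gamma$ is infinite. For general
constraints, large alphabets also force quasi-polynomial time under the
Exponential Time Hypothesis \cite{AIM}. For minimizing the number of violated
equations modulo $k$ on a complete graph, approximation schemes are known when
$k$ is constant \cite{KS,MMMN}.

\spara{Our Results.}
Suppose $\OPT\le\nu\le1$, where $\nu=1$ is always allowed, and let
$0<\eps\le\nu$. The complexity of the problem is governed by the number
\[
\tau=\tau(\nu,\eps)=\frac{\nu\ln(2/\nu)}{\eps^2},
\]
in which the group does not appear. All our algorithms succeed with probability
at least $2/3$, and $\widetilde O$ hides factors polylogarithmic in $1/\eps$.
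\begin{enumerate}
\item Plurality votes over a seed of size $O(\tau)$ produce a labeling of value
at least $\OPT-\eps$. This takes $O(n\tau)+\widetilde O(\tau^2)$ non-adaptive
queries and $\widetilde O(n\tau)+2^{\widetilde O(\tau)}$ operations
(Theorem~\ref{thm:align}). If every pair has an answer, we also get an
approximation scheme for the number of violated pairs over every group
(Corollary~\ref{cor:ptas}).
\item A sample of $O(\nu\eps^{-2}\log^4(2/\eps))$ items determines $\OPT$
within $\eps$ (Theorem~\ref{thm:sample}).
\item For $\eps\le\nu/48$, $\Gamma=\Z_{\lceil2/\nu\rceil}$ and large $n$,
adaptive algorithms need $\Omega(n\tau)$ queries for the first task and
$\Omega(\tau^2)$ for the second (Theorem~\ref{thm:lower}). So in the worst case
over groups, the first query bound is optimal up to a constant and the second
up to logarithms.
\item In model \eqref{eq:iid} with $\delta\le1/(2k)$ and $n$ large, learning
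one difference takes $\Theta(\log^2k/(k^2\delta^4))$ queries, adaptive or not,
with constants independent of $k$ (Theorem~\ref{thm:iid}). The upper bound uses
exhaustive search.
\end{enumerate}
For comparison with \cite{LMT}, suppose only that some labeling matches a
$1/k+\delta$ fraction of the answers. For large $n$, the first result finds one
that matches a $1/k+\delta/2$ fraction. It uses $O(n\log k/(k\delta^2))$
queries if $\delta\le1/(2k)$, and $O(n\log(2/\delta)/\delta)$ otherwise. Both
rates of \cite{LMT} therefore persist with no assumption on the errors.

The upper bounds rest on the fact that a seed has infinitely many labelings but
few patterns of coinciding votes. We combine this with the hybrid argument of
\cite{GGR,MS}, sample compression \cite{LW}, Maurey's empirical method and
Dudley's chaining. For Max-Cut our sampling bound is weaker than that of
\cite{BK} by logarithmic factors; its point is that it holds for all groups at
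once. The main lower bound uses a potential that compares the sixth moments of
an adaptively built likelihood with a count of subgraphs of the query graph.

\section{Proposed Method}
\label{sec:method}

\subsection{Preliminaries}
\label{sec:prelim}

All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.
Multiplying or inverting group elements, or comparing them in some fixed total
order, counts as one operation.

An item $v$ with label $c$ casts the \emph{vote} $f(u,v)c$ on $u$. We allow the
\emph{blank} label $\bot$, and a vote equal to $\bot$ is not counted. Let $x$
and $y$ be finitely supported non-negative measures on $V\times\Gamma$. Let
$H_u(y)(c)$ be the $y$-mass of the labeled items that vote $c$ on $u$, and set
\[
h_u(y)=\max_{c\in\Gamma}H_u(y)(c),\qquad
B(x,y)=\sum_{u,c}x(u,c)\,H_u(y)(c).
\]
The form $B$ is bilinear and symmetric. We call $x$ a \emph{fractional
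labeling} if it gives each item total mass at most $1/n$. A labeling $g$ is
identified with the measure that has mass $1/n$ on each non-blank $(v,g(v))$,
so $\val(g)=B(g,g)$. For fractional labelings $x,y$,
\begin{equation}
\label{eq:frac}
B(x,x)\le\OPT,\qquad B(x,y)\le\frac1n\sum_uh_u(y)\le2\,\OPT.
\end{equation}
The first inequality follows by rounding the items independently, since
$f(u,u)=\bot$. For the others, note that $\frac1n\sum_uh_u(y)=\max_xB(x,y)$ and
$B(x,y)\le2B(\frac{x+y}2,\frac{x+y}2)$.

We need three inequalities, whose proofs are deferred to
Section~\ref{sec:conc}. The first controls all vote counts at once, however
many labels there are.

\begin{lemma}
\label{lem:votes}
Let $X_1,\dots,X_t$ be random votes, each taking finitely many values in
$\Gamma\cup\{\bot\}$, adapted to a filtration $(\mathcal F_j)$. For
$c\in\Gamma$ let $N_c=|\{j:X_j=c\}|$ and
$A_c=\sum_j\Pr[X_j=c\mid\mathcal F_{j-1}]$. For $0<\eta\le1$, the variable
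$D=\max_c\,(|N_c-A_c|-\eta A_c)_+$ satisfies
\[
\E\,e^{\eta D}\le2+4\eta^2t.
\]
\end{lemma}

\noindent Write $A^*=\max_cA_c$. By the definition of $D$, any plurality winner
$\hat c$ has
\begin{equation}
\label{eq:winner}
A_{\hat c}\ge A^*-2\eta A^*-2D.
\end{equation}
If no vote is cast, this remains true with $\hat c=\bot$ and $A_\bot=0$.

\begin{lemma}
\label{lem:sixth}
For a fixed vector $a$ and a mean-zero random vector $W$ in a Euclidean space,
\[
\E\|a+W\|^6\le\|a\|^6+120\big(\|a\|^4\,\E\|W\|^2+\E\|W\|^6\big).
\]
\end{lemma}

\begin{lemma}
\label{lem:leafless}
Consider a simple graph on $V$ with $T\ge1$ edges. Let $\mathcal J_0$ be the
family of its edge sets that have no vertex of degree one. Let $\mathcal J_1$
be the family of its edge sets that touch both vertices $1$ and $2$ and in
which no other vertex has degree one. If $s\ge0$ and $s\sqrt T$ is at most a
small enough constant, then
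\[
\sum_{J\in\mathcal J_0}s^{|J|}\le1+O(s\sqrt T),\qquad
\sum_{J\in\mathcal J_1}s^{|J|}=O(s\sqrt T).
\]
\end{lemma}

\subsection{Upper bound - Proposed Algorithm}

Draw \emph{seeds} $s_1,\dots,s_{2t}$ independently and uniformly from $V$. For
$j\in[t]$, \emph{window} $j$ consists of $s_j,\dots,s_{j+t-1}$. Given labels
$x=(x_1,\dots,x_{2t})$ for the seeds, let $P_j^x(u)$ be the plurality of the
votes that window $j$ casts on $u$. Ties go to the vote cast earliest, and
$P^x_j(u)$ is blank if no vote is cast. Each item will take its label from its
own random window. The expected value of the resulting labeling is
\[
\sigma(x)=B(\bar P,\bar P)\le\OPT,\qquad\text{where }\
\bar P=\frac1t\sum_{j=1}^tP^x_j.
\]
We first show that some labeling of the seeds makes $\sigma$ nearly optimal.

\begin{lemma}[Sliding plurality vote]
\label{lem:slide}
There is a labeling $x$ of the seeds, depending only on $f$ and the seeds, such
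that for every $0<\eta\le1$,
\[
\E[\OPT-\sigma(x)]\le
8\eta\,\OPT+\frac{4\ln(2+4\eta^2t)}{\eta t}+\frac{4\,\OPT}t.
\]
\end{lemma}

\begin{proof}
Let $g^*$ be optimal. Put $G_a=g^*$ for $a\le t$, put $G_{t+j}=P_j^x$ for
$j\le t$, and let $x_a=G_a(s_a)$. This is well defined, because window $j$ ends
before $s_{t+j}$. The labeling $G_a$ is determined by $s_1,\dots,s_{a-1}$.
Define the fractional labelings
\[
Y_j=\frac1t\sum_{a=j}^{j+t-1}G_a\qquad(1\le j\le t+1).
\]
Then $Y_1=g^*$, $Y_{t+1}=\bar P$ and $Y_{j+1}-Y_j=(P^x_j-g^*)/t$.

Apply Lemma~\ref{lem:votes} to the votes of window $j$ on a fixed item $u$.
Here $A_c=tH_u(Y_j)(c)$, and Jensen's inequality gives
$\E D\le\ln(2+4\eta^2t)/\eta$. Average \eqref{eq:winner} over $u$ and use
$B(g^*,Y_j)\le\frac1n\sum_uh_u(Y_j)\le2\OPT$. This gives
\[
\E\,B(P^x_j-g^*,Y_j)\ge-4\eta\,\OPT-\frac{2\ln(2+4\eta^2t)}{\eta t}.
\]
Also $B(P^x_j-g^*,P^x_j-g^*)\ge-2B(P_j^x,g^*)\ge-4\OPT$, so
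\[
B(Y_{j+1},Y_{j+1})-B(Y_j,Y_j)\ge\frac2t\,B(P^x_j-g^*,Y_j)-\frac{4\,\OPT}{t^2}.
\]
Take expectations and sum over $j\in[t]$.
\end{proof}

We cannot try every labeling of the seeds, but it is enough to try every
pattern of coincidences. To avoid accidental coincidences we work in
$\Gamma'=\Gamma\times\Z$, with $\Gamma$ embedded as $\Gamma\times\{0\}$. This
does not change $\OPT$, since projecting a labeling to $\Gamma$ keeps every
satisfied pair satisfied.

Let $\mathcal E$ be a list of equations $x_a=\gamma x_b$, with
$\gamma\in\Gamma$, in unknowns $x_1,\dots,x_r$. A \emph{sketch} is a set of
unknowns declared blank, together with a sublist of $\mathcal E$ that forms a
spanning forest on the other unknowns. There are at most $(2|\mathcal E|+2)^r$
sketches. A sketch defines an assignment as follows: in each tree, set the
unknown of least index $a$ to $(1,a)\in\Gamma'$, and solve the equations of the
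tree.

\begin{lemma}[Few patterns]
\label{lem:sketch}
Every $x\in(\Gamma\cup\{\bot\})^r$ has the same blanks, and satisfies the same
equations of $\mathcal E$, as the assignment $x'$ of some sketch.
\end{lemma}

\begin{proof}
Take the blanks of $x$ and a maximal forest of equations that $x$ satisfies. On
each tree, $x'$ is obtained from $x$ by right multiplication by one element of
$\Gamma'$. So $x$ and $x'$ satisfy the same equations inside a tree. An
equation between two trees fails for $x$ by maximality. It fails for $x'$
because the $\Z$-coordinates differ.
\end{proof}

To compare sketches we use $m=\lceil C_1t^2\ln t\rceil$ independent
\emph{tests}, where $C_1$ is a large constant. A test is a uniform tuple
$(u,v,i,j)\in V^2\times[t]^2$. A seed labeling $x$ passes it if
$P^x_i(u)=f(u,v)P^x_j(v)$, which happens with probability $\sigma(x)$. The
outcome is determined by the blanks of $x$ and by which of the equations
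\begin{equation}
\label{eq:list}
\begin{gathered}
f(u,s_a)x_a=f(u,s_b)x_b,\qquad f(v,s_a)x_a=f(v,s_b)x_b,\\
f(u,s_a)x_a=f(u,v)f(v,s_b)x_b
\end{gathered}
\end{equation}
hold, for $a,b\in[2t]$. Indeed, the first two kinds identify a seed that casts
the winning vote on $u$ and one that does so on $v$, and the third kind then
decides the test. Equations that involve an answer $\bot$ are dropped. The
others have the form $x_a=\gamma x_b$. The procedure is given as
Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{\label{alg:main} Joint Alignment with an Adversarial Oracle}
\begin{algorithmic}
\STATE Draw $2t$ seeds and $m$ tests.
\STATE Query every seed against every item, and query the pair $(u,v)$ of every
test.
\STATE Let $\mathcal E$ be the list of the equations \eqref{eq:list} of all
tests.
\STATE Among the assignments of all sketches, let $\hat x$ be one that passes
the most tests.
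\STATE For each $u\in V$, draw $j\in[t]$ independently and label $u$ by the
$\Gamma$-coordinate of $P^{\hat x}_j(u)$, or by the identity if this is blank.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:align}
For every group, every oracle and every $t\ge2$, Algorithm~\ref{alg:main} makes
$O(nt+t^2\log t)$ non-adaptive queries and $O(nt\log t)+t^{O(t)}$ operations.
There is a constant $C$ such that, if $\OPT\le\nu\le1$, $0<\eps\le\nu$ and
$t\ge C\tau(\nu,\eps)$, then its output has value at least $\OPT-\eps$ with
probability at least $2/3$.
\end{theorem}

\begin{proof}
There are at most $2tn+m$ queries and at most $(24mt^2+2)^{2t}=t^{O(t)}$
sketches. A plurality is computed by sorting. This gives the complexity bounds.

Apply Lemma~\ref{lem:slide} with $\eta=\eps/(16000\nu)$. Its bound decreases in
$t$. At $t=C\tau$ we have $\eta t=\Theta(C\ln(2/\nu)/\eps)$ and
$\eta^2t=\Theta(C\ln(2/\nu)/\nu)$. So the bound is at most
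$\eps/2000+O(\eps\ln C/C)\le\eps/1000$ for large $C$. By Markov's inequality,
the labeling $x$ of that lemma has $\sigma(x)\ge\OPT-\eps/40$ with probability
at least $0.96$. Fix such seeds.

Let $\hat\sigma$ denote the fraction of tests passed. Name an equation by the
index of its test, its kind and the pair $(a,b)$. Sketches are then named by a
set that does not depend on the tests. Fix one name, and condition on the at
most $2t$ tests that it mentions. This determines whether the name is that of a
sketch and, if so, its assignment $x'$. Each other test is passed
independently with probability $\sigma(x')\le\nu$. Since $t\ge\nu/\eps^2$,
\[
\eps m\ge\eps^2m/\nu\ge C_1t\ln t.
\]
So the mentioned tests contribute at most $2t\le\eps m/80$ to the deviation of
the count, and Bernstein's inequality gives
\[
\Pr\big[|\hat\sigma(x')-\sigma(x')|>\eps/40\big]\le2e^{-\Omega(C_1t\ln t)}.
\]
The same bound holds for $x$, which is independent of the tests. There are
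$e^{O(t\ln(C_1t))}$ names. For large $C_1$, all these deviations are therefore
at most $\eps/40$ with probability at least $0.99$.

By Lemma~\ref{lem:sketch}, $\hat\sigma(\hat x)\ge\hat\sigma(x)$, and hence
$\sigma(\hat x)\ge\OPT-3\eps/40$. The output has expected value at least
$\sigma(\hat x)$ and never exceeds $\OPT$. By Markov's inequality it falls
below $\OPT-\eps$ with probability at most $3/40$. The three failure
probabilities sum to less than $1/3$.
\end{proof}

The algorithm uses only $t$, and $\tau(\nu,\eps)$ decreases in $\nu$ when
$\eps/\nu$ is held fixed. So $t\ge C\tau(1/k+\delta,\delta/2)$ gives value at
least $1/k+\delta/2$ whenever $\OPT\ge1/k+\delta$, as claimed in the
introduction.

The next corollary combines the theorem with the voting step of M\'eot, de
Mesmay, M\"uhlenthaler and Newman \cite{MMMN}. We repeat the short analysis of
that step to cover all groups.

\begin{corollary}
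\label{cor:ptas}
Suppose $f(u,v)\ne\bot$ for all $u\ne v$, and let $0<\eps\le1$. Over any group,
$O(n^3)+2^{\widetilde O(\eps^{-4})}$ operations suffice to find, with
probability $2/3$, a labeling that violates at most $1+\eps$ times the minimum
number of pairs.
\end{corollary}

\begin{proof}
Let an optimal $g^*$ violate $\mu n^2/2$ unordered pairs. If $\mu>\eps/70$,
Theorem~\ref{thm:align} with $\nu=1$ and accuracy $\eps^2/70$ suffices.

Otherwise, take an item $r$ in at most $\mu n$ violated pairs, and normalize
$g^*(r)=1$. The labeling $g_r$ with $g_r(r)=1$ and $g_r(v)=f(v,r)$ for $v\ne r$
differs from $g^*$ on at most $\mu n$ items. Let $g(u)$ be the plurality of the
votes of $g_r$ on $u$, and let $W=\{u:g(u)\ne g^*(u)\}$. Under $g^*$, each
$u\in W$ is in at least $(n-1)/2-\mu n\ge n/5$ violated pairs. Hence
$|W|\le5\mu n$. For $u\in W$, the number of pairs from $u$ to $V\setminus W$
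that $g$ satisfies is at least the number of all pairs at $u$ that $g^*$
satisfies, minus $2\mu n+|W|$. So $g$ loses at most
$|W|(2\mu n+|W|)\le35\mu^2n^2\le\eps\mu n^2/2$ pairs.

We try every $r$ and return the best of the $n+1$ labelings.
\end{proof}

\subsection{Upper bound - Estimating the Optimum}

The same count of patterns shows that the vectors $h(y)=(h_u(y))_{u\in V}$ have
small covering numbers. In this subsection, $\|a\|^2=\frac1n\sum_ua_u^2$ and
$\ell=\ln(10n^2)$, where $n\ge2$.

\begin{lemma}[Covering pluralities]
\label{lem:cover}
For every integer $1\le t\le2n$ there is a set
$\mathcal N_t\subseteq\mathbb R^V$ of size $e^{O(t\ell)}$, with
$\mathcal N_1=\{0\}$, such that every fractional labeling $y$ has some
$a\in\mathcal N_t$ with $\|h(y)-a\|^2\le50\,\ell\,\OPT/t$.
\end{lemma}

\begin{proof}
Given $t$ labeled items $(v_i,c_i)$, possibly blank, let $M_u$ be the number of
their votes on $u$ that go to a plurality winner. Put $a_u=M_u/t$ if
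$M_u\ge3\ell$, and $a_u=0$ otherwise. Let $\mathcal N_t$ be the set of all such
vectors. A vector is determined by the items, the blanks, and which of the at
most $nt^2$ equations $f(u,v_i)c_i=f(u,v_j)c_j$ hold. By
Lemma~\ref{lem:sketch}, $|\mathcal N_t|\le n^t(2nt^2+2)^t$.

Now draw the $t$ labeled items independently from $y$, using a blank for any
missing mass. Write $h_u=h_u(y)$. Apply Lemma~\ref{lem:votes} at each $u$, with
$\eta=1$ if $th_u<\ell$ and $\eta=\sqrt{\ell/(th_u)}$ otherwise. We have
$\Pr[\eta D>\ell]\le(2+8n)e^{-\ell}<1/n$. So some draw satisfies
$|M_u-th_u|\le\eta th_u+\ell/\eta$ at every $u$.

If $th_u<\ell$, then $M_u<3\ell$, so $|a_u-h_u|=h_u\le\sqrt{\ell h_u/t}$.
Otherwise $|a_u-h_u|\le2\sqrt{\ell h_u/t}+3\ell/t\le5\sqrt{\ell h_u/t}$. Square,
average over $u$ and use \eqref{eq:frac}.
\end{proof}

For a sequence $Q=(u_1,\dots,u_q)$ of items, let $\OPT(Q)$ be the optimum of
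the oracle $(i,j)\mapsto f(u_i,u_j)$ on $[q]$.

\begin{lemma}[Halving]
\label{lem:half}
Let $n$ be even. Split $V$ into pairs, and let $S$ contain one item of each
pair, chosen uniformly and independently. Then
$\E\,\OPT(S)\le\OPT+O(\ell^2\sqrt{\OPT/n})$.
\end{lemma}

\begin{proof}
Let $Z(a)=\frac2n\sum_{u\in S}a_u-\frac1n\sum_ua_u$. View an optimal labeling
of $S$ as a measure $x$ with mass $2/n$ per item, so that $B(x,x)=\OPT(S)$. Let
$z:V\to\Gamma$ maximize $B(z,z)+2B(x,z)$. The terms that involve $z(u)$ add up
to $\frac2nH_u(x+z)(z(u))$, and $H_u(x+z)$ does not depend on $z(u)$. So $z(u)$
maximizes $H_u(x+z)$. Hence
\[
\frac1n\sum_uh_u(x+z)=B(z,x+z),\qquad\text{while}\qquad
\frac2n\sum_{u\in S}h_u(x+z)\ge B(x,x+z).
\]
Subtracting gives $\OPT(S)-\val(z)\le Z(h(x+z))$. Since $(x+z)/3$ is a
fractional labeling,
\[
\OPT(S)\le\OPT+3\sup_yZ(h(y)),
\]
where $y$ ranges over all fractional labelings.

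For fixed $a$, the variable $Z(a)$ is a sum with independent random signs, and
is subgaussian with variance proxy $2\|a\|^2/n$. Let $J=\lceil\log_2n\rceil$,
and let $a^j\in\mathcal N_{2^j}$ approximate $h(y)$ as in
Lemma~\ref{lem:cover}. Then
\[
h(y)=\sum_{j=1}^J(a^j-a^{j-1})+(h(y)-a^J).
\]
As $y$ varies, the $j$-th difference takes $e^{O(2^j\ell)}$ values, each of
norm $O(\sqrt{\ell\,\OPT/2^j})$. The expected maximum of $Z$ over these values
is $O(\ell\sqrt{\OPT/n})$. The last term contributes at most
$\|h(y)-a^J\|=O(\sqrt{\ell\,\OPT/n})$. Summing over the $J=O(\ell)$ differences
proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:sample}
For every group and every oracle, a sequence $Q$ of $q\ge2$ independent uniform
items satisfies
\[
\E\,|\OPT(Q)-\OPT|=O\Big(\sqrt{\OPT/q}\,\ln^2q+\frac{\ln^4q}q\Big).
\]
In particular, if $\OPT\le\nu\le1$ and $0<\eps\le\nu$, then
$q=O(\nu\eps^{-2}\log^4(2/\eps))$ items, and $q^2$ non-adaptive queries,
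suffice to estimate $\OPT$ within $\eps$ with probability $2/3$.
\end{theorem}

\begin{proof}
Let $b_q=\E\,\OPT(Q)$. Halving a sample of size $2q$ gives a sample of size
$q$. So Lemma~\ref{lem:half} and Jensen's inequality give
$b_q\le b_{2q}+O(\sqrt{b_{2q}/q}\,\ln^2q)$, and therefore
\[
\sqrt{b_q}\le\sqrt{b_{2q}}+O(\ln^2q/\sqrt q).
\]
Let $\alpha/n$ be the largest relative frequency of an item in $Q$. A labeling
of $Q$ induces $\alpha$ times a fractional labeling of $V$, so
$\OPT(Q)\le\min(1,\alpha^2\OPT)$. As $q\to\infty$ we have $\alpha\to1$ in
probability, so $\limsup b_q\le\OPT$. Summing the recursion along
$q,2q,4q,\dots$ gives $\sqrt{b_q}\le\sqrt{\OPT}+O(\ln^2q/\sqrt q)$.

Next, let $U\le\OPT(Q)$ be the value on $Q$ of an optimal labeling of $V$. It
has mean $(1-1/q)\OPT$. It is an average of $q^2$ indicators, each of mean at
most $\OPT$ and each independent of all but $4q$ of them. So its variance is at
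most $4\OPT/q$. The theorem follows from
\[
\E|\OPT(Q)-\OPT|\le b_q-\OPT+2\,\E|U-\OPT|.\qedhere
\]
\end{proof}

\subsection{Lower bound}

Our lower bounds use only independent noise. The \emph{planted} oracle is
\eqref{eq:iid} with $g$ uniform in $\Z_k^V$. The \emph{null} oracle gives
independent uniform answers on the unordered pairs.

\begin{theorem}
\label{thm:iid}
There are constants $c,C>0$ such that the following hold for all $k\ge2$ and
$0<\delta\le1/(2k)$. Consider any adaptive randomized algorithm that makes at
most $c\ln^2k/(k^2\delta^4)$ queries.
\begin{enumerate}
\item[(a)] Its transcripts under the planted and null oracles are within total
variation distance $1/10$.
\item[(b)] Under the planted oracle, it outputs $g(1)-g(2)$ with probability at
most $1/k+1/10$.
\end{enumerate}
Conversely, if $n\ge C\ln k/(k\delta^2)$, then $O(\ln^2k/(k^2\delta^4))$
non-adaptive queries suffice to find $g(1)-g(2)$ with probability $9/10$.
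\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $0<\nu\le1$, $0<\eps\le\nu/48$ and $\Gamma=\Z_{\lceil2/\nu\rceil}$, and let
$n$ be large enough in terms of $\nu$ and $\eps$. Consider adaptive randomized
algorithms that succeed with probability $2/3$ on every oracle with
$\OPT\le\nu$. Finding a labeling of value at least $\OPT-\eps$ requires
$\Omega(n\tau)$ queries. Estimating $\OPT$ within $\eps$ requires
$\Omega(\tau^2)$ queries, and hence queries that touch $\Omega(\tau)$ items.
\end{theorem}

\spara{Hard Distribution.}
We begin with parts (a) and (b). Put
\[
\rho=\frac{k\delta}{k-1},\qquad\lambda=(k-1)\rho^2\in[k\delta^2,2k\delta^2].
\]
By averaging, we may assume that the algorithm is deterministic. We may also
assume that it queries exactly $T$ distinct pairs, where
$1\le T\le(c_0\ln k/\lambda)^2$ for a small constant $c_0$. Given the labeling
$x\in\Z_k^V$, the answer $y$ on the pair $(u,v)$ has density $1+M_y(x)$ with
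respect to the uniform distribution, where
\[
M_y(x)=\rho\big(k\mathbf 1[x_u-x_v=y]-1\big)
=\rho\sum_{a\neq0}\omega^{a(x_u-x_v-y)},\qquad\omega=e^{2\pi i/k}.
\]
We have $|M_y|\le1/2$. Averaging over any one of $y$, $x_u$ or $x_v$ gives
$M_y$ mean $0$ and mean square $\lambda$.

Run the algorithm on the null oracle. Until parts (a) and (b) are proved, $\E$
refers to this run. Let $L(x)$ be the product of the densities of the answers
seen so far. For $U\subseteq V$, let $\Pi_U$ be the orthogonal projection of
$L^2(\Z_k^V)$, with the uniform measure, onto the span of the characters whose
support is exactly $U$. Write $L^U=\Pi_UL$. The constant $L^\emptyset$ is the
likelihood ratio of the planted transcript to the null transcript.

\spara{The Effect of One Query.}
Condition on the past, which determines the next pair $e=\{u,v\}$. Write
$U\sim U'$ if $U\ne U'$, the two sets agree outside $e$, and
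$e\subseteq U\cup U'$. This relation is symmetric, and each set has at most
three neighbors. Multiplying by a term of $M_y$ changes the frequency of a
character at both $u$ and $v$, and nowhere else. So the answer $y$ replaces
$L^U$ by
\[
L^U+W_{UU}+\sum_{U'\sim U}W_{UU'},\qquad W_{UU'}=\Pi_U(M_yL^{U'}).
\]
Each $W_{UU'}$ has mean zero, and $W_{UU}=0$ unless $e\subseteq U$. Since
$\E\|W_{UU}\|^2\le\lambda\|L^U\|^2$ and $\|W_{UU}\|\le\|L^U\|$, we have
\begin{equation}
\label{eq:self}
\|L^U\|^4\,\E\|W_{UU}\|^2+\E\|W_{UU}\|^6\le2\lambda\|L^U\|^6.
\end{equation}

Now let $U\sim U'$. If $U'$ misses an endpoint of $e$, then averaging over that
coordinate shows that the operator $M_y\Pi_{U'}$ has norm at most
$\sqrt\lambda$. One of $U$ and $U'$ always misses an endpoint, and
multiplication by $M_y$ is self-adjoint. So for every $y$,
\begin{equation}
\label{eq:up}
\|W_{UU'}\|^2\le\lambda\|L^{U'}\|^2.
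\end{equation}
If $U$ misses an endpoint, more is true. Each character in $L^{U'}$ then
reaches support $U$ through at most one term $a$ of $M_y$. Different terms are
orthogonal as functions of $y$. Hence
$\E\|W_{UU'}\|^2\le\rho^2\|L^{U'}\|^2$, and together with \eqref{eq:up} this
gives
\begin{equation}
\label{eq:down}
\big(\E\|W_{UU'}\|^6\big)^{1/3}\le\lambda\theta^5\|L^{U'}\|^2,
\qquad\text{where }\theta=(k-1)^{-1/15}.
\end{equation}

\spara{Weights.}
The gain in \eqref{eq:down} pays for the growth in \eqref{eq:self}. This is
where the factor $\ln^2k$ comes from. Let $C_0=240\cdot4^5$. Give every item a
weight, initially $\theta$. At each query, \emph{charge} an endpoint of
smallest current degree in the query graph, and multiply its weight by
$e^{-C_0\lambda}$.

An item is charged at most $\sqrt{2T}+1$ times while its degree is below
$\sqrt{2T}$. After that it is charged only for queries to items of degree at
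least $\sqrt{2T}$, and there are at most $\sqrt{2T}$ such items. So it is
charged at most $4\sqrt T$ times. For small $c_0$ we have
$4C_0\lambda\sqrt T\le\frac1{15}\ln k\le\ln(2/\theta)$. All weights therefore
stay in $[\theta^2/2,\theta]$.

Let $w_U$ be the product of the weights in $U$, let $X_U=w_U\|L^U\|^2$, and let
$\beta=4\lambda\theta$. Suppose $U\sim U'$. If $e\subseteq U$, then
$w_U/w_{U'}\le\theta$. Otherwise $w_U/w_{U'}\le4\theta^{-4}$. By \eqref{eq:up}
in the first case and \eqref{eq:down} in the second,
\[
w_U\,\E\|W_{UU'}\|^2\le w_U\big(\E\|W_{UU'}\|^6\big)^{1/3}\le\beta X_{U'}.
\]
Apply Lemma~\ref{lem:sixth} to the increment of $L^U$, which has at most four
terms. By \eqref{eq:self}, the term $W_{UU}$ contributes at most
$C_0\lambda X_U^3$. It appears only when $e\subseteq U$, and then the charge
cancels it. Writing $X_U^+$ for the value after the query and the charge, we
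obtain
\begin{equation}
\label{eq:step}
\E\,(X_U^+)^3\le X_U^3+C_0\sum_{U'\sim U}
\big(\beta X_U^2X_{U'}+\beta^3X_{U'}^3\big).
\end{equation}

\spara{The Potential.}
An adaptive algorithm can choose $e$ to make the mixed terms in
\eqref{eq:step} large. We offset them with reference values that depend only on
the sequence of queried pairs. Let $\kappa=6C_0\beta$. Start from
$R_\emptyset=1$ and $R_U=\zeta>0$ for $U\ne\emptyset$, and update by
\[
R_U^+=R_U+\kappa\sum_{U'\sim U}R_{U'}.
\]
Let $\Psi_U=X_U^3/R_U$ and $\Psi=\sum_U\Psi_U$. Initially $\Psi=1$.

\begin{lemma}
\label{lem:potential}
Whichever pair is queried next, $\E\,\Psi^+\le(1+\kappa^2)\Psi$ conditionally
on the past.
\end{lemma}

\begin{proof}
Let $d_U=1-R_U/R_U^+$, and divide \eqref{eq:step} by $R_U^+$. The first term
becomes $(1-d_U)\Psi_U$. Since $R_U^+\ge\kappa R_{U'}$, each last term is at
most $C_0(\beta/\kappa)^3\kappa^2\Psi_{U'}\le\kappa^2\Psi_{U'}/6$.

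For a mixed term, put $r=\kappa R_{U'}/R_U$ and $r'=\kappa R_U/R_{U'}$, so that
$rr'=\kappa^2$. Then
\[
\Big(\frac{\kappa X_U^2X_{U'}}{R_U^+}\Big)^3
=\Big(\frac{R_U}{R_U^+}\Big)^3r^2r'\cdot\Psi_U^2\Psi_{U'}.
\]
We have $rR_U/R_U^+\le d_U$ and $d_{U'}\ge r'/(1+r')$. If $r'\le1$, the
coefficient of $\Psi_U^2\Psi_{U'}$ is therefore at most $2d_U^2d_{U'}$. If
$r'>1$, it is at most $r^2r'=\kappa^4/r'\le2\kappa^4d_{U'}$. In both cases it
is at most $2(d_U+\kappa^2)^2d_{U'}$. By the AM--GM inequality,
\[
\frac{C_0\beta X_U^2X_{U'}}{R_U^+}
\le\frac16\big((d_U+\kappa^2)\Psi_U+d_{U'}\Psi_{U'}\big).
\]
Each set has at most three neighbors. After summing, the total coefficient of
$\Psi_U$ is at most $(1-d_U)+\kappa^2/2+(d_U+\kappa^2/2)=1+\kappa^2$.
\end{proof}

\spara{Performance of the Algorithm.}
After $T$ queries, Lemma~\ref{lem:potential} gives
\[
\E X_U^3\le e^{\kappa^2T}\max R_U\qquad\text{for every }U,
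\]
where the maximum is over the finitely many transcripts. By continuity this
also holds at $\zeta=0$. Since $\theta\ln k$ is bounded,
$\kappa\sqrt T=O(c_0\theta\ln k)=O(c_0)$.

At $\zeta=0$, the value $R_U$ is a sum of terms $\kappa^{|J|}$. There is one
term for each set $J$ of queried pairs and each walk from $\emptyset$ to $U$
that makes one $\sim$-step for each pair of $J$, in the order of the queries.
Each $J$ has at most $3^{|J|}$ such walks. In the step for $e$, each endpoint
of $e$ belongs to the current set just before or just after the step, and only
these endpoints can enter or leave. So an item outside $U$ cannot have degree
one in $J$, and an item of $U$ has positive degree. Lemma~\ref{lem:leafless}
with $s=3\kappa$ now gives
\[
\E\,(L^\emptyset)^6\le1+O(c_0),\qquad\E\,X_{\{1,2\}}^3=O(c_0).
\]
Since $\E L^\emptyset=1$, the first bound implies
$\E(L^\emptyset-1)^2=O(c_0)$. This proves (a).

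The function $L$ is invariant under a common shift of all labels. So
$L^{\{1\}}=L^{\{2\}}=0$, and $L^{\{1,2\}}$ is a function of $x_1-x_2$, bounded
in absolute value by $\sqrt k\,\|L^{\{1,2\}}\|$. Under the planted oracle, the
algorithm's guess $\hat d$ is therefore correct with probability
\[
\frac1k\,\E\big[L^\emptyset+L^{\{1,2\}}(\hat d)\big]
\le\frac1k+\frac{2}{\theta^2\sqrt k}\big(\E X_{\{1,2\}}^3\big)^{1/6}
\le\frac1k+O(c_0^{1/6}).
\]
This proves (b).

\spara{Tightness.}
The converse in Theorem~\ref{thm:iid} is a standard maximum likelihood
argument. Let $p=1/k+\delta\le3/(2k)$ and $p'=p-\rho$ be the two probabilities
in \eqref{eq:iid}. Take a set $S$ of $q=\lceil C_2\ln k/(k\rho^2)\rceil$ items
other than $1$ and $2$, with $C_2$ large. Query all pairs in $S\cup\{1,2\}$,
and find a labeling of $S$ that satisfies the most pairs inside $S$.

Call a labeling of $S$ \emph{bad} if it agrees with every shift of $g$ on fewer
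than $0.9q$ items. A bad labeling and $g$ predict different answers on at least
$q^2/20$ pairs. By the Chernoff bound, it does as well as $g$ with probability
at most
\[
\big(1-(\sqrt p-\sqrt{p'})^2\big)^{q^2/20}\le e^{-k\rho^2q^2/120}.
\]
By a union bound over $k^q$ labelings, the one found is bad with probability at
most $0.01$.

If it is not bad, let it vote on item $1$. The correct shifted label receives
at least $0.8\rho q$ more expected votes than any other. Use \eqref{eq:winner}
with $\eta=k\rho/10$, so that $2\eta A^*\le0.3\rho q$. A wrong winner then
requires $D\ge\rho q/4$. By Lemma~\ref{lem:votes} this has probability
$O(C_2k\ln k)\,k^{-C_2/40}\le0.01$. The same holds for item $2$, and the shift
cancels in the difference. This completes the proof of Theorem~\ref{thm:iid}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lceil2/\nu\rceil\le3/\nu$ and $\delta=8\eps\le1/(2k)$. Then
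$\ln k/\lambda=\Theta(\tau)$. For a labeling $g'$, let $\pi_a$ be the fraction
of items on which $g'-g=a$. By Hoeffding's inequality and a union bound over
the $k^n$ labelings, the planted oracle satisfies, with probability $1-o(1)$ as
$n\to\infty$,
\[
\val(g')=p'+\rho\sum_a\pi_a^2+o(1)\qquad\text{for all }g'.
\]
So $\OPT=1/k+\delta+o(1)$. In the same way the null oracle has $\OPT=1/k+o(1)$.
Both values are below $\nu$. An estimate within $\eps$ distinguishes the two
oracles, so Theorem~\ref{thm:iid}(a) gives the bound $\Omega(\tau^2)$.

Under the planted oracle, an output $g'$ of value at least $\OPT-\eps$ has
$\max_a\pi_a\ge\sum_a\pi_a^2\ge5/6$. This confines $g$ to a list, determined by
$g'$, of at most $k\binom n{\le n/6}k^{n/6}\le k^{0.82n+1}$ labelings. It does
so with probability at least $0.6$. By Fano's inequality, the transcript
carries $\Omega(n\ln k)$ nats of information about $g$. Given the past, each
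new answer carries at most the Kullback--Leibler divergence of the noise from
the uniform distribution. That is at most the $\chi^2$-divergence, which equals
$\lambda$. So $\Omega(n\ln k/\lambda)=\Omega(n\tau)$ queries are needed.
\end{proof}

\subsection{Concentration Inequalities}
\label{sec:conc}

It remains to prove the three lemmas of Section~\ref{sec:prelim}.

\begin{proof}[Proof of Lemma~\ref{lem:votes}]
If $I$ is an indicator of mean $a$ and $|s|\le1$, then
$\E e^{s(I-a)}\le e^{a(e^s-1-s)}\le e^{as^2}$. Apply this conditionally to each
vote in turn. It shows that both variables
\[
w_c^\pm=\pm\eta(N_c-A_c)-\eta^2A_c
\]
satisfy $\E e^{w_c^\pm}\le1$. Also $\E w_c^\pm=-\eta^2\E A_c$. So the
non-negative function $\psi(w)=e^w-1-w$ has $\E\psi(w_c^\pm)\le\eta^2\E A_c$.

The variable $\eta D$ is either zero or one of the $w_c^\pm$, and
$\sum_cA_c\le t$. Hence $\E\psi(\eta D)\le2\eta^2t$. The lemma follows because
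$e^w\le2+2\psi(w)$ for all real $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sixth}]
The Hessian of $\|\cdot\|^6$ at a point $b$ has norm at most $30\|b\|^4$. In
the Taylor expansion at $a$, the linear term has mean zero. The remainder is at
most $15(\|a\|+\|W\|)^4\|W\|^2\le120(\|a\|^4\|W\|^2+\|W\|^6)$.
\end{proof}

The last proof uses the Hanson--Wright inequality in the following form.

\begin{theorem}[\cite{RV}]
\label{thm:hw}
Let $\xi$ be a vector of independent mean-zero entries in $[-2,2]$, and let $A$
be a non-zero matrix with zero diagonal. There is an absolute constant $c>0$
such that, for all $r\ge0$,
\[
\Pr\big[|\xi^{\mathsf T}A\xi|>r\|A\|_F\big]\le2e^{-c\min(r,r^2)}.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:leafless}]
Let the $\xi_v$ be independent, equal to $2$ with probability $1/3$ and to $-1$
otherwise. Then $\E\xi_v=0$, and $\E\xi_v^d\ge1$ for all integers $d\ge0$ other
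than $1$. Let
\[
F=\prod_{uv}(1+s\xi_u\xi_v),\qquad Z=\sum_{uv}\xi_u\xi_v,
\]
where $uv$ ranges over the edges. Expanding the product shows that the two sums
in the lemma are at most $\E F$ and $\E[\xi_1\xi_2F]$ respectively, and that
$\E F\ge1$.

We have $0\le F\le e^{sZ}$, $\E Z=0$ and $e^w\le1+w+w^2e^{|w|}$. So
Theorem~\ref{thm:hw} gives $\E F^2\le\E e^{2sZ}\le1+O(s^2T)$, and hence
$\E(F-1)^2=O(s^2T)$. Since $\E\xi_1\xi_2=0$, both bounds follow from the
Cauchy--Schwarz inequality.
\end{proof}

\section{Conclusion}
\label{sec:concl}

A random seed and plurality votes give a nearly optimal joint alignment for
every oracle and every group, and a sample whose size does not depend on the
group determines the optimum. In the range of Theorem~\ref{thm:lower},
independent noise on a cyclic group is already the hardest case for queries, up
to a constant for aligning and up to logarithms for estimating.

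We have not closed that logarithmic gap. In particular, we do not know whether
$O(\eps^{-2})$ items suffice for every group, as they do for Max-Cut. We have
also not determined the cost of one difference when $\delta>1/(2k)$. Finally,
our count of patterns relies on exact agreement. It would be useful to know
which scores with partial credit admit bounds independent of the group.

\end{document}
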